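# A note on the wavelet plug-in estimator of the differential entropy: a short proof of its rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesneau, Navarro and Serea obtained rates of convergence, under the mean $\mathbb{L}_p$ error, for a hard thresholding wavelet estimator of the differential entropy. Their theorem concerns *iid* observations from a density on $[0,1]^d$ which is bounded, is bounded away from zero, and lies in a Besov ball $\mathbf{B}^s_{r,q}(M)$ with $r,q\ge1$ and $s>d/r$. We give a short elementary proof which relies on no earlier risk bound. For the same estimator, with a large enough threshold constant, it yields the single rate $(\log(n)/n)^{sp/(2s+d)}$ for every $p\ge1$. This rate is at least as fast as each of the three original ones, and the condition $s>d/r$ can be relaxed to $s>0$.

*Keywords:* differential entropy; hard thresholding; Besov balls; mean $\mathbb{L}_p$ error

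*Classification:* 62G07, 62G20

## 1. Introduction

The differential entropy of a probability density function $f$ on $[0,1]^d$, $d\ge1$, is

$$H=-\int_{[0,1]^d}f(\mathbf{x})\log(f(\mathbf{x}))\,d\mathbf{x}. \tag{1.1}$$

It goes back to [Shannon (1948)]; its estimation and its statistical uses are surveyed in [Beirlant *et al.* (1997)]. One approach, due to [Dmitriev and Tarasenko (1973)], is to insert a density estimator $\hat f$ in (1.1).

[Chesneau *et al.* (2017)] take for $\hat f$ the hard thresholding wavelet estimator of [Donoho *et al.* (1996)] and [Delyon and Juditsky (1996)]. Their main result, Theorem 3.1, bounds $\mathbb{E}(|\hat H-H|^p)$ over Besov balls for the resulting estimator $\hat H$. Their proof, the only one we know of, reduces the problem to the mean integrated $\mathbb{L}_{2p}$ error of $\hat f$. Most of the difficulty lies in this error, for which they appeal to [Delyon and Juditsky (1996)] and [Kerkyacharian and Picard (2000)]. That theory combines moment and deviation inequalities for the empirical coefficients, the geometry of wavelet bases in $\mathbb{L}_{2p}$, and separate computations in three zones of parameters.

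This note shows that the $\mathbb{L}_{2p}$ theory can be avoided. As long as $\hat f$ is bounded, the entropy error is at most a constant times $\|\hat f-f\|_1$. On a single event of high probability, the triangle inequality both shows that $\hat f$ is bounded and reduces $\|\hat f-f\|_1$ to two geometric series. The exponent $p$ only determines how small the probability of the complementary event must be, so the three zones never arise.

The tools are classical. Analysing thresholding deterministically, on the event that the noise stays below the threshold, is an idea of [Donoho (1995)] and [Donoho *et al.* (1995)]. The argument closest to ours is [Hong and Birget (2001), Lemma 3.6 and Theorem 3.7], where analogues of our two coefficient inequalities and the same splitting of the levels are used for regression over Hölder classes. For densities, see [Giné and Nickl (2009)] on hard thresholding in the supremum norm, and [Khan and Randrianarisoa (2026)] on simplifying an $\mathbb{L}_2$ analysis by simultaneous concentration. Continuity of the entropy in total variation is studied by [Piera and Parada (2009)] and [Ghourchian *et al.* (2017)]. Our contribution is to combine these ideas into a direct proof of the full theorem; no result of these papers is assumed.

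Section 2 states a deterministic inequality for plug-in estimators. Section 3 describes the wavelet estimator and states the theorem. Section 4 contains the proofs. Since the estimator is unchanged, we refer to [Chesneau *et al.* (2017), Section 4] for numerical results.

## 2. A general upper bound

**2.1 Notations and assumptions.** We write $\|\cdot\|_p$ for the norm of $\mathbb{L}_p([0,1]^d)$. We need two of the assumptions of [Chesneau *et al.* (2017)], and keep their labels.

**(A1):** $f\ge c_*$ on $[0,1]^d$, for some constant $c_*>0$.

**(A3):** $f\le C_*$ on $[0,1]^d$, for some constant $C_*<\infty$.

**2.2 An auxiliary result.** Under **(A1)**, any estimator $\hat f:[0,1]^d\to\mathbb{R}$ gives rise to

$$\hat H=-\int_{\hat A}\hat f(\mathbf{x})\log(\hat f(\mathbf{x}))\,d\mathbf{x},\qquad \hat A=\left\{\mathbf{x}\in[0,1]^d;\ \hat f(\mathbf{x})\ge \frac{c_*}{2}\right\}. \tag{2.1}$$

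**Proposition 2.1.** *Assume* **(A1)**. *Whenever $\|f\|_\infty\le L$ and $\|\hat f\|_\infty\le L$ with $L<\infty$, we have*

$$|\hat H-H|\le 3\log(2L/c_*)\,\|\hat f-f\|_1 .$$

The function $\hat f$ may take negative values, and it need not integrate to one.

## 3. The adaptive wavelet estimator

**3.1 Wavelet bases on $[0,1]^d$.** We work with tensor products of Daubechies wavelets adapted to the interval; see [Cohen *et al.* (1993)]. Let $\tau\ge0$ be the fixed primary level. For $j\ge\tau$ and $D_j=\{0,\dots,2^j-1\}^d$, the scaling functions and the wavelets of level $j$ form the sets

$$\mathcal{V}_j=\{\Phi_{j,\mathbf{k}};\ \mathbf{k}\in D_j\},\qquad \mathcal{W}_j=\{\Psi_{j,\mathbf{k},u};\ \mathbf{k}\in D_j,\ 1\le u\le 2^d-1\}.$$

Only two features of the construction are used. First, all the $\mathcal{W}_j$ together with $\mathcal{V}_\tau$ form an orthonormal basis of $\mathbb{L}_2([0,1]^d)$, and for $J\ge\tau$ the $2^{(J+1)d}$ functions in

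$$\mathcal{I}_J=\mathcal{V}_\tau\cup\mathcal{W}_\tau\cup\dots\cup\mathcal{W}_J$$

span the same space as the orthonormal family $\mathcal{V}_{J+1}$.

Second, a function with indices $j,\mathbf{k}$ is $O(2^{jd/2})$ and is supported within distance $O(2^{-j})$ of $2^{-j}\mathbf{k}$. Hence there is a constant $B$ such that, for all $j\ge\tau$ and all $\mathbf{x}$,

$$\sum_{w\in\mathcal{V}_j\cup\mathcal{W}_j}|w(\mathbf{x})|\le B2^{jd/2},\qquad \max_{w\in\mathcal{V}_j\cup\mathcal{W}_j}\|w\|_1\le B2^{-jd/2}. \tag{3.1}$$

**3.2 Besov balls.** Put $\theta_w=\int_{[0,1]^d}f(\mathbf{x})w(\mathbf{x})\,d\mathbf{x}$. For $M,s>0$ and $r,q\in[1,\infty]$, the notation $f\in\mathbf{B}^s_{r,q}(M)$ means that the sequence

$$2^{j(s+d/2-d/r)}\Big(\sum_{w\in\mathcal{W}_j}|\theta_w|^r\Big)^{1/r},\qquad j\ge\tau, \tag{3.2}$$

has $\ell_q$ norm at most $M$. For $r=\infty$, the inner norm is a maximum.

**3.3 Wavelet estimation.** We observe *iid* random vectors $\mathbf{X}_1,\dots,\mathbf{X}_n$ with density $f$. Set

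$$\hat\theta_w=\frac1n\sum_{i=1}^n w(\mathbf{X}_i),\qquad \lambda_n=\sqrt{\frac{\log(n)}{n}},$$

and let $j_1$ be an integer with $2^{-d}\le 2^{j_1d}\lambda_n^2\le 2^d$. Given a constant $\kappa>0$, define

$$\hat f=\sum_{w\in\mathcal{V}_\tau}\hat\theta_w\,w+\sum_{j=\tau}^{j_1}\sum_{w\in\mathcal{W}_j}\hat\theta_w\mathbf{1}_{\{|\hat\theta_w|\ge\kappa\lambda_n\}}\,w. \tag{3.3}$$

This is the estimator (3.3) of [Chesneau *et al.* (2017)], where the primary level is written both $\tau$ and $j_*$, and where $\kappa$ is required to be large enough. Our condition on $j_1$ allows their prescription $2^{dj_1}=[n/\log(n)]$ to be rounded in either direction.

**Theorem 3.1.** *Let $p\ge1$ and assume* **(A1)** *and* **(A3)**. *Define $\hat H$ by* (2.1) *and* (3.3), *with $\kappa$ large enough in terms of $p$, $C_*$ and the basis. If $f\in\mathbf{B}^s_{r,q}(M)$ with $s>0$, $r\ge1$ and $q\ge1$, then there is a constant $C$ such that, for all sufficiently large $n$,*

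$$\mathbb{E}(|\hat H-H|^p)\le C\left(\frac{\log(n)}{n}\right)^{sp/(2s+d)}. \tag{3.4}$$

*In particular, if $s>d/r$, then $\mathbb{E}(|\hat H-H|^p)\le C\varphi_n(p)$, where*

$$\varphi_n(p)=\begin{cases}(\log(n)/n)^{sp/(2s+d)} & \text{if } 2rs>d(2p-r),\\[2pt] (\log(n)/n)^{\gamma p} & \text{if } 2rs<d(2p-r),\\[2pt] (\log(n)/n)^{\gamma p}(\log(n))^{\max(2p-r/q,0)} & \text{if } 2rs=d(2p-r),\end{cases}$$

*and $\gamma=(s-d/r+d/(2p))/(2s-2d/r+d)$.*

The last assertion is [Chesneau *et al.* (2017), Theorem 3.1]. In the second zone, (3.4) improves on it by a power of $n$. The constant $C$ and the required sample size depend only on $p,s,d,M,c_*,C_*,\kappa$ and the basis.

No minimax optimality is asserted. For faster rates attained by other estimators of integral functionals, see [Birgé and Massart (1995)] and [Mukherjee *et al.* (2015)].

**Remark 3.1.** As is usual for thresholding, the theorem lets $\kappa$ depend on $p$. In fact it suffices to take $\kappa$ large enough in terms of $C_*$ and the basis, so that one estimator satisfies (3.4) for all $p\ge1$. This supplement is proved at the end of Section 4 and plays no part in the proof of the theorem.

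## 4. Proofs

**Proof of Proposition 2.1.** Let $\ell=\log(2L/c_*)$. Since $f$ is a density on the unit cube, $c_*\le1\le L$. Thus $\ell\ge\log(2)>1/2$, and $|\log(y)|\le\ell$ for $y\in[c_*/2,L]$.

On $\hat A$, the mean value theorem gives $|\hat f\log(\hat f)-f\log(f)|\le(1+\ell)|\hat f-f|$. Outside $\hat A$ we have $\hat f<f/2$, so $|f\log(f)|\le\ell f\le2\ell|\hat f-f|$. Both bounds are at most $3\ell|\hat f-f|$, and we integrate. □

**Proof of Theorem 3.1.** Throughout, $n$ is large and $C$ is a constant which may change from line to line. Write

$$\lambda=\lambda_n,\qquad t=\kappa\lambda,\qquad \rho=\lambda^{2s/(2s+d)},\qquad \mathcal{I}=\mathcal{I}_{j_1},\qquad Z=\max_{w\in\mathcal{I}}|\hat\theta_w-\theta_w|.$$

The right-hand side of (3.4) is $C\rho^p$. Let $e_w$ be the coefficient of $\hat f-f$ on the basis function $w$.

*Upper bound for $Z$.* This is the usual Bernstein argument. Let $b=2^{1+d/2}B$ and $w\in\mathcal{I}$. By (3.1), $|w|\le b/(2\lambda)$. The centered variables $Y_i=w(\mathbf{X}_i)-\theta_w$ therefore satisfy $|Y_i|\le b/\lambda$ and $\mathbb{E}(Y_i^2)\le\int w^2f\le C_*$. In particular, $Z\le b/\lambda$ for every sample.

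Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb{E}(e^{\pm\lambda Y_i/b})\le e^{C_*\lambda^2/b^2}$. Using independence, the Markov inequality and $n\lambda^2=\log(n)$, we get, for $a>0$,

$$\mathbb{P}(|\hat\theta_w-\theta_w|>a\lambda)\le2n^{C_*/b^2-a/b}.$$

The set $\mathcal{I}$ has at most $4^dn$ elements. Hence, for every $m>0$,

$$\mathbb{P}(Z>a_m\lambda)\le2\cdot4^d\,n^{-m},\qquad\text{where } a_m=b(m+1)+C_*/b. \tag{4.1}$$

We take $\kappa\ge2a_{3p}$, so that $\mathbb{P}(Z>t/2)\le Cn^{-3p}$.

*Upper bound for $\|\hat f\|_\infty$.* Let $w\in\mathcal{I}$. If $\hat\theta_w$ is kept in (3.3), then $|e_w|\le Z$. If it is discarded, then $|e_w|=|\theta_w|\le Z+t$. Summing (3.1) over the levels gives

$$\Big\|\sum_{w\in\mathcal{I}_J}e_ww\Big\|_\infty\le C(Z+t)2^{Jd/2},\qquad\tau\le J\le j_1. \tag{4.2}$$

As $\mathcal{I}$ and $\mathcal{V}_{j_1+1}$ are orthonormal bases of the same space,

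$$\hat f=\sum_{w\in\mathcal{V}_{j_1+1}}\theta_ww+\sum_{w\in\mathcal{I}}e_ww.$$

By (3.1) and $|\theta_w|\le C_*\|w\|_1$, the first sum is bounded in absolute value by $B^2C_*$. Applying (4.2) with $J=j_1$ to the second, we obtain, for every sample,

$$\|\hat f\|_\infty\le C(1+Z/\lambda). \tag{4.3}$$

*Upper bound for $\|\hat f-f\|_1$.* Suppose that $Z\le t/2$. Then $|e_w|\le|\theta_w|$ for every wavelet $w$. Indeed, equality holds if the coefficient is discarded or its level exceeds $j_1$. If it is kept, then $|\theta_w|\ge t-Z\ge Z\ge|e_w|$.

Each term of (3.2) is at most $M$, and $\mathcal{W}_j$ has at most $2^{(j+1)d}$ elements. So (3.1) and the Hölder inequality give

$$\sum_{w\in\mathcal{W}_j}|\theta_w|\,\|w\|_1\le B2^{-jd/2}\cdot2^{(j+1)d(1-1/r)}\cdot M2^{-j(s+d/2-d/r)}\le2^dBM\,2^{-js}.$$

Choose the integer $J$ with $2^J\le\lambda^{-2/(2s+d)}<2^{J+1}$. Since $s>0$, we have $\tau\le J\le j_1$ for large $n$. The expansion of $\hat f-f$ converges in $\mathbb{L}_2$, hence in $\mathbb{L}_1$. Using (4.2) for the levels up to $J$ and $|e_w|\le|\theta_w|$ for the others, we find

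$$\|\hat f-f\|_1\le C(Z+t)2^{Jd/2}+\sum_{j>J}\sum_{w\in\mathcal{W}_j}|\theta_w|\,\|w\|_1\le C\big(\lambda2^{Jd/2}+2^{-Js}\big)\le C\rho. \tag{4.4}$$

*Conclusion.* When $Z\le t/2$, Proposition 2.1, (4.3) and (4.4) give $|\hat H-H|\le C\rho$. For an arbitrary sample, (4.3) and $Z\le b/\lambda$ give $\|\hat f\|_\infty\le Cn$, so $|\hat H-H|\le Cn^2$ by Proposition 2.1. Therefore

$$\mathbb{E}(|\hat H-H|^p)\le C\rho^p+Cn^{2p}\,\mathbb{P}(Z>t/2)\le C\rho^p+Cn^{-p}\le C\rho^p,$$

which is (3.4).

Finally, let $s>d/r$. In the first zone, $\rho^p=\varphi_n(p)$. In the other two, $\rho^p\le\varphi_n(p)$, because

$$\frac{s}{2s+d}-\gamma=\frac{d\,\big(d(2p-r)-2rs\big)}{2pr(2s+d)(2s-2d/r+d)}\ge0.$$

Both assertions of Theorem 3.1 are proved. □

**Proof of Remark 3.1.** We use the bounded differences inequality of [McDiarmid (1989)]: if a function $N$ of $n$ independent variables changes by at most $\delta$ when any one of them is modified, then $\mathbb{P}(N>\mathbb{E}(N)+y)\le\exp(-2y^2/(n\delta^2))$ for $y>0$.

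Keep the notation above, assume only that $\kappa\ge4a_2$, and put

$$\eta_w=\max(|\hat\theta_w-\theta_w|-t/4,\,0),\qquad N=\sum_{w\in\mathcal{I}}\eta_w\|w\|_1 .$$

By (3.1), $N\le CZ/\lambda\le Cn$. Moreover $N=0$ unless $Z>a_2\lambda$, so (4.1) gives $\mathbb{E}(N)\le C/n\le\rho$. Replacing one observation $\mathbf{x}$ by $\mathbf{x}'$ changes $N$ by at most

$$\frac1n\sum_{w\in\mathcal{I}}\|w\|_1\big(|w(\mathbf{x})|+|w(\mathbf{x}')|\big)\le\frac{2B^2(j_1+1)}{n}\le\frac{C\log(n)}{n}.$$

Since $n\rho^2\ge n^{d/(2s+d)}$, the bounded differences inequality yields $\mathbb{P}(N>2\rho)\le n^{-3p}$ for large $n$.

Every wavelet $w\in\mathcal{I}$ satisfies $|e_w|\le|\theta_w|+2\eta_w$. The only case not treated above is a kept coefficient with $|e_w|>t/2$, and then $|e_w|\le2\eta_w$. So the first inequality of (4.4) holds for every sample once $2N$ is added to its right-hand side.

With (4.3) and Proposition 2.1, this gives $|\hat H-H|\le C\rho$ on the event $\{Z\le a_{3p}\lambda,\ N\le2\rho\}$. Its complement has probability at most $Cn^{-3p}$, and (3.4) follows as before. □

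## References

[Beirlant *et al.* (1997)] Beirlant J., Dudewicz E.J., Györfi L., van der Meulen E.C., *Nonparametric entropy estimation: an overview*, Int. J. Math. Stat. Sci. **6** (1997), 17–39.

[Birgé and Massart (1995)] Birgé L., Massart P., *Estimation of integral functionals of a density*, Ann. Statist. **23** (1995), 11–29.

[Chesneau *et al.* (2017)] Chesneau C., Navarro F., Serea O.S., *A note on the adaptive estimation of the differential entropy by wavelet methods*, Comment. Math. Univ. Carolin. **58** (2017), no. 1, 87–100.

[Cohen *et al.* (1993)] Cohen A., Daubechies I., Vial P., *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal. **1** (1993), 54–81.

[Delyon and Juditsky (1996)] Delyon B., Juditsky A., *On minimax wavelet estimators*, Appl. Comput. Harmon. Anal. **3** (1996), 215–228.

[Dmitriev and Tarasenko (1973)] Dmitriev Yu.G., Tarasenko F.P., *On the estimation of functionals of the probability density and its derivatives*, Theory Probab. Appl. **18** (1973), 628–633.

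[Donoho (1995)] Donoho D.L., *De-noising by soft-thresholding*, IEEE Trans. Inform. Theory **41** (1995), 613–627.

[Donoho *et al.* (1995)] Donoho D.L., Johnstone I.M., Kerkyacharian G., Picard D., *Wavelet shrinkage: asymptopia?*, J. Roy. Statist. Soc. Ser. B **57** (1995), 301–369.

[Donoho *et al.* (1996)] Donoho D.L., Johnstone I.M., Kerkyacharian G., Picard D., *Density estimation by wavelet thresholding*, Ann. Statist. **24** (1996), 508–539.

[Ghourchian *et al.* (2017)] Ghourchian H., Gohari A., Amini A., *Existence and continuity of differential entropy for a class of distributions*, arXiv:1703.09518, 2017.

[Giné and Nickl (2009)] Giné E., Nickl R., *Uniform limit theorems for wavelet density estimators*, Ann. Probab. **37** (2009), 1605–1646.

[Hong and Birget (2001)] Hong D., Birget J.-C., *Deviation bounds for wavelet shrinkage*, arXiv:math/0105200, 2001.

[Kerkyacharian and Picard (2000)] Kerkyacharian G., Picard D., *Thresholding algorithms, maxisets and well concentrated bases*, Test **9** (2000), no. 2, 283–345.

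[Khan and Randrianarisoa (2026)] Khan A., Randrianarisoa T., *Adaptive confidence sets for nonparametric density estimation under local differential privacy*, arXiv:2610.15982, 2026.

[McDiarmid (1989)] McDiarmid C., *On the method of bounded differences*, in Surveys in Combinatorics 1989, London Math. Soc. Lecture Note Ser., 141, Cambridge University Press, Cambridge, 1989, pp. 148–188.

[Mukherjee *et al.* (2015)] Mukherjee R., Tchetgen Tchetgen E., Robins J., *Lepski's method and adaptive estimation of nonlinear integral functionals of density*, arXiv:1508.00249, 2015.

[Piera and Parada (2009)] Piera F.J., Parada P., *On convergence properties of Shannon entropy*, Probl. Peredachi Inf. **45** (2009), no. 2, 3–24; arXiv:0710.1275.

[Shannon (1948)] Shannon C.E., *A mathematical theory of communication*, Bell System Tech. J. **27** (1948), 379–423, 623–656.
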